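# Lower Bounds on Entropy Gradient Estimation for Implicit Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A main use of the Spectral Stein Gradient Estimator (SSGE) is to differentiate the entropy of an implicit distribution, but its guarantee concerns the squared error of the score. We study how well any method can estimate the entropy gradient from $M$ independent outputs in $\mathbb R^d$ and their derivatives in the parameter, which we call velocities.

Suppose that the covariance has spectrum in $[1,\kappa]$, fourth moments are bounded, and the conditional mean of the velocity is a linear contraction. Let $e_L=1/T_L(\frac{\kappa+1}{\kappa-1})$, where $T_L$ is the Chebyshev polynomial. For $L\ge2$ and a fixed error per dimension strictly between $e_L$ and $e_{L-1}$, the sample complexity is $\Theta(d^{1-2/L})$. It is attained by plugging in a new score estimator, whereas SSGE with any RBF bandwidth and any cutoff needs $\Omega(d)$ samples. When $M=o(d)$, every plug-in method with this accuracy must have a *diverging* worst-case score error, and the optimal order is $(d/M)^{L-1}$ per coordinate. For nonlinear Lipschitz velocities, no fixed power of $d$ suffices for all accuracies, even for arbitrarily well-conditioned log-concave densities.

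## 1. Introduction

An implicit distribution $q$ is specified by a sampler and has no tractable density. Variational inference with such a distribution requires the gradient of its entropy. Li & Turner (2018) and Shi, Sun & Zhu (2018) obtain this gradient by estimating the score $\mathbf g=\nabla\log q$ from a batch of samples and substituting the estimate into the reparameterization formula. Shi et al. support their estimator, SSGE, with a bound on $\int(\hat g_i-g_i)^2dq$, which Zhou, Shi & Zhu (2020) improved.

It is natural to expect that sharper bounds of this kind will keep producing better entropy gradients. However, when $q$ is a distribution over network weights or features, the batch can be much smaller than the dimension. The score cannot then be learned, so its error bounds do not tell us what is achievable.

In this paper we determine what is achievable when the covariance is well conditioned, fourth moments are bounded, and the mean velocity is linear. Every fixed accuracy can be reached with $o(d)$ samples, and we give matching upper and lower bounds on the number needed. In this regime, a plug-in method with bounded score error has asymptotically no better worst-case bias than a fixed linear guess of the score. We find the exact order of the score error needed for each further improvement. We also show that sublinear sample complexity is lost for nonlinear velocities.

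The lower bounds apply to all methods that see the generator only through independent samples and their velocities.

## 2. Background

We first recall SSGE and its use for entropy gradients.

### 2.1. The Spectral Stein Gradient Estimator

Let $\mathbf x^1,\dots,\mathbf x^M$ be i.i.d. from $q$. Take the RBF kernel $k(\mathbf x,\mathbf y)=\exp(-|\mathbf x-\mathbf y|^2/2\sigma^2)$, and let $(\lambda_j,\mathbf u_j)$ be the eigenpairs of the Gram matrix $K$ in decreasing order. SSGE with cutoff $J$ is

$$
\hat g_i=\sum_{j=1}^J\hat\beta_{ij}\hat\psi_j,\qquad
\hat\psi_j=\frac{\sqrt M}{\lambda_j}\sum_m u_{jm}k(\cdot,\mathbf x^m),\qquad
\hat\beta_{ij}=-\frac1M\sum_m\partial_i\hat\psi_j(\mathbf x^m).\tag{1}
$$

Shi et al. (2018, Appendix B) bound its $L^2(q)$ error by an estimation term plus a truncation term.

### 2.2. Entropy Gradients

Let $\mathbf x=f(\boldsymbol\xi;\phi)$, with noise $\boldsymbol\xi$ and a scalar parameter $\phi$. The *velocity* is $\mathbf v=\partial_\phi f(\boldsymbol\xi;\phi)$. The derivative of the entropy per dimension is

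$$
\theta=-\frac1d\,\mathbb E[\mathbf g(\mathbf x)\cdot\mathbf v]\tag{2}
$$

(Shi et al., 2018, Section 3.3). We take (2) as the definition of the target.

An *estimator* is any function, possibly randomized, of $M\geq1$ i.i.d. pairs $(\mathbf x^m,\mathbf v^m)$. A *plug-in estimator* has the form

$$
\hat\theta=-\frac1{Md}\sum_{m=1}^M\hat{\mathbf g}_m\cdot\mathbf v^m,\tag{3}
$$

where the score estimates $\hat{\mathbf g}_m$ depend on the data only through $\mathbf x^{1:M}$. SSGE uses $\hat{\mathbf g}_m=\hat{\mathbf g}(\mathbf x^m)$.

## 3. Method

We construct a plug-in estimator and then state the lower bounds that it matches.

### 3.1. A Chebyshev Gradient Estimator

Fix $\kappa>1$ and an integer $L\ge1$. Define

$$
e_L=\frac1{T_L\!\left(\frac{\kappa+1}{\kappa-1}\right)},\qquad
P_L(t)=e_L\,T_L\!\left(\frac{\kappa+1-2t}{\kappa-1}\right)=1-\sum_{k=1}^Lc_kt^k.
$$

Then $|P_L|\le e_L$ on $[1,\kappa]$. The numbers $e_L$ decrease geometrically from $e_1=\frac{\kappa-1}{\kappa+1}$.

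Write $Q_i=\mathbf x^i(\mathbf x^i)^\top$. For $M\ge L$, set

$$
\hat{\mathbf g}_m=-\sum_{k=1}^L c_k\binom{M-1}{k-1}^{-1}
\sum_{\substack{i_1<\dots<i_{k-1}\\ i_1,\dots,i_{k-1}\ne m}}Q_{i_1}\cdots Q_{i_{k-1}}\,\mathbf x^m.\tag{4}
$$

This approximates the inverse covariance by a polynomial and estimates each power without bias. Both devices, including the use of increasing indices, come from Kong & Valiant (2017; 2018).

**Computational Cost** The inner sums in (4) are the first $L$ coefficients in $z$ of $\prod_{i\ne m}(I+zQ_i)\mathbf x^m$. All $M$ estimates therefore cost $O(LM^2d)$ operations.

### 3.2. Theoretical Results

Fix $\tau\ge3\kappa^2$. We use the following assumptions, with $\kappa$ known.

**Assumption 1.** The density $q$ is continuously differentiable and centered, $\mathbf g\in L^2(q)$, and the covariance satisfies $I\preceq\Sigma\preceq\kappa I$.

**Assumption 2.** For all unit vectors $\mathbf u$, $\mathbb E(\mathbf u\cdot\mathbf x)^4\le\tau$ and $\mathbb E(\mathbf u\cdot\mathbf v)^4\le\tau$.

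**Assumption 3.** $\mathbb E[\mathbf v\mid\mathbf x]=A\mathbf x$ for an unknown matrix with $\|A\|_{\rm op}\le1$.

Let $\mathcal L$ be the class of laws satisfying these assumptions. On $\mathcal L$, integration by parts gives $\theta=\operatorname{tr}A/d\in[-1,1]$.

Let $\mathcal G\subset\mathcal L$ be the subclass where $q$ is Gaussian and $\mathbf v=A\mathbf x$. It arises from the generators $f(\boldsymbol\xi;\phi)=(I+\phi A)\Sigma^{1/2}\boldsymbol\xi$ at $\phi=0$, with standard Gaussian noise.

Unless stated otherwise, constants may depend on $\kappa,\tau,L$ and the accuracy $\varepsilon$. They never depend on $d$ or $M$.

**Proposition 1** (proof in Appendix A)**.** *On $\mathcal L$, the estimator (3)–(4) satisfies*

$$
|\mathbb E\hat\theta-\theta|\le e_L,\qquad
\operatorname{Var}\hat\theta\le C\Big(\frac1M+\sum_{r=2}^L\frac{d^{r-2}}{M^r}\Big),\qquad
\mathbb E|\hat{\mathbf g}_m|^2\le Cd\max\Big(1,\frac dM\Big)^{L-1}.
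$$

For a class $\mathcal C$, write $\mathfrak r(M,\mathcal C)=\inf_{\hat\theta}\sup_{\mathcal C}\mathbb E|\hat\theta-\theta|$, where the infimum is over all estimators.

**Theorem 1** (Sample Complexity, proof in Appendix B)**.** *Let $L\ge2$ and $e_L<\varepsilon<e_{L-1}$. For both $\mathcal C=\mathcal G$ and $\mathcal C=\mathcal L$, as $d\to\infty$,*

$$
\min\{M:\mathfrak r(M,\mathcal C)\le\varepsilon\}=\Theta\big(d^{1-2/L}\big).
$$

*Consequently, if $M=d^{\gamma+o(1)}$ with $0<\gamma<1$ and $2/(1-\gamma)$ is not an integer, then*

$$
\mathfrak r(M,\mathcal C)\longrightarrow e_{\lfloor2/(1-\gamma)\rfloor}.
$$

The limiting risk is thus a staircase in $\gamma$, with drops at $\frac13,\frac12,\frac35,\frac23,\dots$. For example, $\kappa=9$ gives $e_L=2/(2^L+2^{-L})$. Errors $0.3$, $0.2$ and $0.1$ then cost $\Theta(d^{1/3})$, $\Theta(d^{1/2})$ and $\Theta(d^{3/5})$ samples.

In stochastic optimization, variance can be averaged over iterations but bias cannot. We next compare the bias of a plug-in estimator with its score error per coordinate,

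$$
R=\sup_{\mathcal G}\frac1{Md}\sum_m\mathbb E|\hat{\mathbf g}_m-\mathbf g(\mathbf x^m)|^2.
$$

The zero estimator has $R=1$.

**Theorem 2** (Necessary Score Error, proof in Appendix C)**.** *Let $L\ge2$, $e_L\le\varepsilon<e_{L-1}$ and $L\le M\le d$. Every plug-in estimator with $\sup_{\mathcal G}|\mathbb E\hat\theta-\theta|\le\varepsilon$ satisfies*

$$
1+R\ge c\,(d/M)^{L-1}.
$$

*The estimator (4) meets this bias requirement and has $1+R\le C(d/M)^{L-1}$.*

The theorem also covers the integrated error studied by Shi et al. Given a rule that fits a function $\hat{\mathbf g}$ to $M-1$ samples, apply it with $\mathbf x^m$ left out and evaluate at $\mathbf x^m$. Then $R$ is the worst-case value of $\frac1d\sum_i\mathbb E\int(\hat g_i-g_i)^2dq$, and the bias is that of using $\hat{\mathbf g}$ on fresh samples.

In particular, suppose $M=o(d)$ and $R=o(d/M)$. Then the worst-case bias is at least $e_1-o(1)$. The function $\hat{\mathbf g}(\mathbf x)=-2\mathbf x/(\kappa+1)$, which is not fitted at all, already attains $e_1$. So in this regime no improvement of the score error bound, for any estimator, can certify a smaller limiting bias on $\mathcal G$.

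SSGE itself does not reach this first step of the staircase.

**Theorem 3** (Lower Bound for SSGE, proof in Appendix D)**.** *For every law in $\mathcal G$ and $M\le d/16$, with probability at least $1-2e^{-d/32}$, the SSGE plug-in estimator satisfies*

$$
\sup_{\sigma>0}\ \max_{J\le M}\ |\hat\theta|\le 8\kappa M/d.
$$

Since $\theta=1$ when $A=I$, SSGE needs $\Omega(d)$ samples for any fixed error below one. This holds however its two hyperparameters are tuned.

Finally, we drop Assumption 3. For $0<\eta\le\frac12$, let $\mathcal N_\eta$ be the class where $q$ is smooth and even,

$$(1-\eta)I\preceq-\nabla^2\log q\preceq(1+\eta)I,$$

and $\mathbf v$ is a smooth 1-Lipschitz function of $\mathbf x$. Here $\theta=\mathbb E\operatorname{div}\mathbf v/d$ still lies in $[-1,1]$.

**Theorem 4** (Nonlinear Velocities, proof in Appendix E)**.** *There is a universal $c>0$ such that, for every fixed $\eta\in(0,\frac12]$ and every even $p\ge8$,*

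$$
\liminf_{d\to\infty}\ \mathfrak r\big(\lfloor d^{p/8}\rfloor,\mathcal N_\eta\big)\ge\frac{c\,\eta}{p\log p}.
$$

As $\varepsilon\to0$, the exponent of $d$ in the sample complexity stays below one on $\mathcal L$. On $\mathcal N_\eta$ it is at least of order $\eta/(\varepsilon\log(\eta/\varepsilon))$.

## 4. Related Work

**Score and Entropy Gradient Estimation** Plug-in gradients are used by Li & Turner (2018), Shi et al. (2018), Lim et al. (2020) and Yuan et al. (2026). The convergence rates of Zhou et al. (2020) and the minimax theory of Wibisono et al. (2024) concern the score in fixed dimension. We know of no earlier dimension-dependent minimax result for (2). Theorem 3 is an analogue, uniform in the hyperparameters, of the variance collapse that Ba et al. (2022) analyze for Stein variational gradient descent.

**Spectral Functionals from Few Samples** The closest results are due to Kong & Valiant (2017; 2018). They estimate the $k$th spectral moment of a covariance from $O(d^{1-2/k})$ samples, and they use polynomial approximation to estimate explained variance from $o(d)$ samples. Proposition 1 adapts their method, and our main contribution is the lower bounds. Related exponents occur in sketching lower bounds for Schatten norms (Li & Woodruff, 2016), which plant a large singular value, and in the phase transitions of Wishart matrices (Chételat & Wells, 2019). Theorem 1 holds at a fixed condition number and identifies the limiting risk exactly.

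**Lower Bound Techniques** The duality between polynomial approximation and moment matching is classical. Our use of it is closest to Wu & Yang (2019) on support size, and to Chewi et al. (2023), who use randomly rotated spectra in query lower bounds. We combine it with Lindeberg replacement and the likelihood ratio of a randomly oriented spike (Onatski et al., 2013). Derumigny & Schmidt-Hieber (2023) develop change-of-measure lower bounds for bias–variance tradeoffs in other models.

Appendix E uses the planting method (Achlioptas & Coja-Oghlan, 2008) for a spherical spin glass. Gaussian densities tilted by random fields are also used to bound score estimation from below in arXiv:2612.27425. Our target is a single scalar, and our observer also sees the gradient of the field, up to one global sign.

## 5. Conclusion

Under Assumptions 1–3, entropy gradients can be estimated to any fixed accuracy with far fewer samples than SSGE needs. Plug-in methods can do so only by accepting a large score error.

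We have not determined the sample complexity at the endpoints $\varepsilon=e_L$, and we have no upper bound matching Theorem 4. Our lower bounds do not cover methods that choose the noise inputs or inspect the generator's Jacobian in $\boldsymbol\xi$.

## A. Proof of Proposition 1

We begin with a moment bound for products of rank-one matrices.

**Lemma 1.** *Let $(\mathbf a_i,\mathbf b_i)$, $1\le i\le r$, be independent pairs of vectors satisfying the fourth-moment bounds of Assumption 2. Put $Y_i=\mathbf a_i\mathbf b_i^\top$, and let $B_i$ be deterministic contractions. For every fixed $\mathbf w$,*

$$
\mathbb E|Y_1B_1\cdots Y_rB_r\mathbf w|^2\le(\tau d)^r|\mathbf w|^2,\qquad
\mathbb E\big[\operatorname{tr}(Y_1B_1\cdots Y_rB_r)\big]^2\le\tau^rd^{\max(r,2)}.
$$

*Proof.* By Cauchy–Schwarz, $\mathbb E(\mathbf w^\top Y_i\mathbf w')^2\le\tau|\mathbf w|^2|\mathbf w'|^2$. Summing over coordinate vectors gives

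$$\mathbb E|Y_i\mathbf w|^2\le\tau d|\mathbf w|^2,\qquad \mathbb E|\mathbf a_i|^2|\mathbf b_i|^2\le\tau d^2.$$

These imply the first claim, and the second for $r=1$.

For $r\ge2$ the trace equals $\mathbf b_1^\top B_1Y_2\cdots Y_rB_r\mathbf a_1$. Integrating its square over $Y_2$ contributes a factor $\tau$. Each of $Y_3,\dots,Y_r$ then contributes $\tau d$, and $(\mathbf a_1,\mathbf b_1)$ contributes $\tau d^2$. □

*Proof of Proposition 1.* We have $\hat\theta=\sum_kc_kS_k$, where $S_k$ is the average of the terms

$$
d^{-1}\operatorname{tr}\big(Q_{i_1}\cdots Q_{i_{k-1}}\mathbf x^m(\mathbf v^m)^\top\big).
$$

The indices are distinct and $\mathbb E\,\mathbf x\mathbf v^\top=\Sigma A^\top$, so $\mathbb ES_k=\operatorname{tr}(\Sigma^kA^\top)/d$. The bias is therefore $-\operatorname{tr}(P_L(\Sigma)A^\top)/d$, which has absolute value at most $e_L$.

Among all pairs of terms in $S_k$, a fraction $O(M^{-r})$ share exactly $r$ indices. If $r=0$, the two terms are independent. Otherwise, their covariance equals the covariance of their conditional expectations given the shared samples. Conditioning replaces each unshared factor by $\Sigma$ or $\Sigma A^\top$, both of norm at most $\kappa$. By Lemma 1 and Cauchy–Schwarz, the covariance is $O(d^{\max(r,2)-2})$. Summing over $r$ proves the variance bound.

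Expand the squared norm of the $k$th average in (4) in the same way. A fraction $O(M^{-r})$ of pairs share $r\le k-1$ indices besides $m$. By the first part of Lemma 1 and $\mathbb E|\mathbf x^m|^2\le\kappa d$, each such pair contributes $O(d^{r+1})$. This proves the last bound. □

## B. Sample Complexity

Throughout Appendices B and C, $L\ge2$. We write $\|\cdot\|_1$ for the total variation norm of a signed measure, so that $\mathrm{TV}(P,P')=\frac12\|P-P'\|_1$. We also write $(a)_j=a(a+1)\cdots(a+j-1)$.

**Lemma 2.** *There is a finitely supported signed measure $\nu$ on $[1,\kappa]$ with $\|\nu\|_1=1$ such that $\int P\,d\nu=e_{L-1}P(0)$ for every polynomial $P$ of degree less than $L$.*

*Proof.* Let $1=t_0<\dots<t_{L-1}=\kappa$ be the points where $P_{L-1}(t_i)=(-1)^ie_{L-1}$. Lagrange interpolation gives $P(0)=\sum_iw_iP(t_i)$, where $w_i=\prod_{j\ne i}t_j/(t_j-t_i)$ has sign $(-1)^i$. Taking $P=P_{L-1}$ shows that $e_{L-1}\sum_i|w_i|=1$. Let $\nu$ give mass $e_{L-1}w_i$ to $t_i$. □

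By a *draw from $\nu$* we mean a pair $(t,s)$ with $t\sim|\nu|$ and $s=\operatorname{sign}\nu(\{t\})$. Thus $\mathbb E[sF(t)]=\int F\,d\nu$, and in particular $\mathbb Es=e_{L-1}$.

Let $Y$ be an $M\times n$ matrix whose entries are i.i.d. standard Gaussian under $\mathbb E_0$. For a unit vector $\mathbf u$ and $\omega\in[0,1)$, let $\Lambda_{\omega,\mathbf u}(Y)$ be the likelihood ratio for i.i.d. rows $N(0,I-\omega\mathbf u\mathbf u^\top)$.

**Lemma 3.** *With $\rho=\mathbf u\cdot\mathbf u'$,*

$$
\mathbb E_0[\Lambda_{\omega,\mathbf u}\Lambda_{\omega',\mathbf u'}]=(1-\omega\omega'\rho^2)^{-M/2},\tag{5}
$$

$$
\mathbb E_0\big[\Lambda_{\omega,\mathbf u}\Lambda_{\omega',\mathbf u'}\,(Y\mathbf u)\cdot(Y\mathbf u')\big]
=M\rho(1-\omega)(1-\omega')(1-\omega\omega'\rho^2)^{-(M+2)/2}.\tag{6}
$$

*If $\mathbf u,\mathbf u'$ are independent and uniform on the unit sphere, then $\mathbb E\rho^{2j}=(1/2)_j/(n/2)_j$.*

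*Proof.* The projections $(y,y')$ of one row have covariance $C=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$. That row contributes $(1-\omega)^{-1/2}e^{-by^2/2}$ to $\Lambda_{\omega,\mathbf u}$, where $b=\omega/(1-\omega)$. With $B=\operatorname{diag}(b,b')$,

$$
\det(I+CB)=\frac{1-\omega\omega'\rho^2}{(1-\omega)(1-\omega')}.
$$

Gaussian integration gives (5). The tilted covariance $(I+CB)^{-1}C$ has off-diagonal entry $\rho/\det(I+CB)$, which gives (6). Finally, $\rho^2$ has the $\mathrm{Beta}(\frac12,\frac{n-1}2)$ distribution. □

For $t\in[0,\kappa]$, let $\mathsf W_t$ be the law of

$$t\,\mathbf z_0\mathbf z_0^\top+\kappa\sum_{i=1}^{n-1}\mathbf z_i\mathbf z_i^\top,\qquad \mathbf z_i\ \text{i.i.d. } N(0,I_M).$$

The next lemma shows that a reservoir of $n-1$ coordinates hides one further coordinate to high order.

**Lemma 4.** *If $n\ge2M+4$, then $\Delta=\int(\mathsf W_t-\mathsf W_0)\,d\nu(t)$ satisfies $\|\Delta\|_1\le C_L(M/n)^{L/2}$.*

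*Proof.* Let $\tilde\nu$ be $\nu$ together with an atom of mass $-e_{L-1}$ at zero. Then $\Delta=\int\mathsf W_t\,d\tilde\nu$ and $\|\tilde\nu\|_1\le2$. By Lemma 2, $\tilde\nu$ annihilates polynomials of degree less than $L$.

Put $\omega=1-t/\kappa$. If $Y$ has rows $N(0,I-\omega\mathbf u\mathbf u^\top)$, then $\kappa YY^\top$ has law $\mathsf W_t$ for every $\mathbf u$, and hence also for uniform $\mathbf u$.

To handle $\omega=1$, first replace every $\omega$ by $\alpha\omega$, with $0<\alpha<1$, and call the resulting signed measure $\Delta_\alpha$. Data processing, Cauchy–Schwarz and (5) give

$$
\begin{aligned}
\|\Delta_\alpha\|_1^2&\le\mathbb E_0\Big(\int\mathbb E_{\mathbf u}\Lambda_{\alpha\omega,\mathbf u}\,d\tilde\nu\Big)^2
=\sum_{j\ge L}\frac{(M/2)_j(1/2)_j}{j!\,(n/2)_j}\Big(\int(\alpha\omega)^jd\tilde\nu\Big)^2\\
&\le4\sum_{j\ge L}\frac{(M/2)_j}{(n/2)_j}
=4\,\frac{(M/2)_L}{(n/2)_L}\cdot\frac{n+2L-2}{n-M-2}\le C_L^2(M/n)^L.
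\end{aligned}
$$

The last equality uses $\sum_{j\ge0}(a)_j/(b)_j=(b-1)/(b-a-1)$ for $b>a+1$. Now let $\alpha\uparrow1$. The measures $\Delta_\alpha$ converge weakly to $\Delta$, and the total variation norm is weakly lower semicontinuous. □

*Proof of Theorem 1.* **Upper bound.** If $M\ge C_1d^{1-2/L}$ with $C_1\ge L$, Proposition 1 gives risk at most $e_L+C/\sqrt{C_1}$ on $\mathcal L$. This is below $\varepsilon$ for large $C_1$.

It remains to prove the lower bound on $\mathcal G$. It is trivial for $L=2$, so let $L\ge3$ and $M\le c\,d^{1-2/L}$.

**Two priors.** Choose $\delta>0$ with $(1-2\delta)e_{L-1}>\varepsilon$. Put $n=\lfloor\delta d\rfloor$ and $N=d-2(n-1)$. For large $d$ we have $n\ge2M+4$. Form $d$ pairs $(t_a,s_a)$, consisting of

- $N$ independent draws from $\nu$;
- $n-1$ copies of $(\kappa,+1)$;
- $n-1$ copies of $(\kappa,-1)$.

For an independent Haar orthogonal matrix $O$, set

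$$
\Sigma=O\operatorname{diag}(t_a)O^\top,\qquad A=O\operatorname{diag}(s_a)O^\top.\tag{7}
$$

This is the prior $\pi_+$. The prior $\pi_-$ reverses the signs of the $N$ draws. Both are supported on $\mathcal G$. Under $\pi_\pm$, the target $\theta$ has mean $\pm\bar\theta$, where $\bar\theta=Ne_{L-1}/d$, and standard deviation at most $d^{-1/2}$.

**Reduction to Gram matrices.** The data are equivalent to the $2M$ vectors $(\mathbf x^m\pm\mathbf v^m)/2$. Their Gram matrix is block diagonal, with blocks

$$
W_\pm=\sum_{a:\,s_a=\pm1}t_a\mathbf z_a\mathbf z_a^\top,\qquad\mathbf z_a\ \text{i.i.d. }N(0,I_M).
$$

Two families in $\mathbb R^d$ with the same Gram matrix differ by an orthogonal map. Since $O$ is Haar, the conditional law of the data given $(W_+,W_-)$ is the same under both priors.

**Reversing one sign at a time.** Consider the contribution to $(W_+,W_-)$ of one draw and the two reservoirs. Write $\nu=\nu_+-\nu_-$ for the Jordan decomposition. The law of this contribution is

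$$
\int\mathsf W_t\otimes\mathsf W_0\,d\nu_++\int\mathsf W_0\otimes\mathsf W_t\,d\nu_-.
$$

Reversing the sign exchanges $\nu_+$ and $\nu_-$. The difference of the two laws is therefore

$$\Delta\otimes\mathsf W_0-\mathsf W_0\otimes\Delta,$$

so their distance is at most $\|\Delta\|_1$. Adding the independent contributions of the other draws cannot increase this distance. After $N$ reversals, Lemma 4 shows that the two data laws satisfy

$$
\mathrm{TV}\le C_L\,d\,(M/n)^{L/2}\le Cc^{L/2}.
$$

Since $|\hat\theta-\bar\theta|+|\hat\theta+\bar\theta|\ge2\bar\theta$, every estimator has average risk at least $\bar\theta(1-\mathrm{TV})-d^{-1/2}$. This exceeds $\varepsilon$ for small $c$ and large $d$.

**The limiting risk.** For $L=\lfloor2/(1-\gamma)\rfloor$ we have $1-\frac2L<\gamma<1-\frac2{L+1}$. Apply the upper bound with $L$ and $\varepsilon\downarrow e_L$, and the lower bound with $L+1$ and $\varepsilon\uparrow e_L$. □

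## C. Necessary Score Error

We need a matrix-valued version of Lemma 4. As before, $\omega=1-t/\kappa$ and $\mathbf u$ is uniform.

**Lemma 5.** *If $2\le M\le n$, then $\Xi=\int\mathbb E_{\mathbf u}[\Lambda_{\omega,\mathbf u}\,Y\mathbf u\mathbf u^\top]\,d\nu(t)$ satisfies $\mathbb E_0\|\Xi\|_F^2\le C(M/n)^L$.*

*Proof.* We have $\langle Y\mathbf u\mathbf u^\top,Y\mathbf u'\mathbf u'^\top\rangle_F=\rho\,(Y\mathbf u)\cdot(Y\mathbf u')$. Expanding (6) gives

$$
\mathbb E_0\|\Xi\|_F^2=\frac{2M}n\sum_{j\ge0}\frac{(M/2+1)_j}{(n/2+1)_j}\cdot\frac{(1/2)_{j+1}}{j!}\Big(\int(1-\omega)\omega^j\,d\nu\Big)^2.
$$

The integrand is a polynomial in $t$ of degree $j+1$ that vanishes at zero. By Lemma 2, only the terms with $j\ge L-1$ remain.

For these terms, the first ratio is nonincreasing in $j$, so it is at most $C(M/n)^{L-1}$. The second ratio is at most $j+1$, and the squared integral is at most $(1-1/\kappa)^{2j}$. Summing proves the claim. □

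*Proof of Theorem 2.* The upper bound follows from Proposition 1 and $\mathbb E|\mathbf g|^2=\operatorname{tr}\Sigma^{-1}\le d$.

For the lower bound, assume $R<\infty$. Choose $\delta>0$ with $(1-\delta)e_{L-1}>\varepsilon$, and put $n=\lfloor\delta d\rfloor$. If $M>n$, then $d/M<1/\delta$ and the claim is trivial. So assume $M\le n$.

Use the prior (7), now with $N=d-n+1$ draws from $\nu$ and $n-1$ copies of $(\kappa,0)$. Averaging the bias requirement over this prior gives

$$
\mathbb E\hat\theta\ge(1-\delta)e_{L-1}-\varepsilon>0.\tag{8}
$$

Let $X$ and $\hat G$ have rows $\mathbf x^m$ and $\hat{\mathbf g}_m$, and let $\mathbf o_a$ be the columns of $O$. Then

$$
\hat\theta=-\frac1{Md}\sum_{a=1}^Ns_a\,(\hat G\mathbf o_a)\cdot(X\mathbf o_a).
$$

Fix $a$, and condition on $(t_b,\mathbf o_b)$ for the other $N-1$ draws. The orthogonal complement $E$ of those vectors has dimension $n$, and $\mathbf u=\mathbf o_a$ is uniform on its unit sphere. The covariance on $E$ is $\kappa(I-\omega\mathbf u\mathbf u^\top)$, where $\omega=1-t_a/\kappa$.

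Put $Y=X|_E/\sqrt\kappa$, and let $\mathbb E_0$ refer to the law of the full sample with $\omega=0$. Since $\hat G$ depends on the data only through $X$, a change of measure gives the conditional identity

$$
\mathbb E\big[s_a(\hat G\mathbf o_a)\cdot(X\mathbf o_a)\big]=\sqrt\kappa\;\mathbb E_0\langle\hat G|_E,\Xi\rangle_F.
$$

The covariance with $\omega=0$ is admissible in $\mathcal G$, so $\mathbb E_0\|\hat G\|_F^2\le2Md(1+R)$. By Cauchy–Schwarz and Lemma 5,

$$
|\mathbb E\hat\theta|\le\frac{CN}{Md}\sqrt{Md(1+R)}\,\Big(\frac Mn\Big)^{L/2}\le C\sqrt{1+R}\,\Big(\frac Md\Big)^{(L-1)/2}.
$$

Comparing with (8) completes the proof. □

## D. Lower Bound for SSGE

The main estimate is deterministic. We keep the notation $X$ and $\hat G$.

**Lemma 6.** *If $XX^\top\succeq bI$ with $b>0$, then SSGE satisfies $\|\hat G\|_F\le(M/b)\|X\|_F$ for all $\sigma$ and $J$.*

*Proof.* Let $D=\operatorname{diag}(K\mathbf 1)$. Evaluating (1) at the samples gives

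$$
\hat G=-\sigma^{-2}\Big(\sum_{j\le J}\lambda_j^{-1}\mathbf u_j\mathbf u_j^\top\Big)(D-K)X.
$$

Choose vectors $\mathbf y^m$ with Gram matrix $XX^\top-bI$. For $l\ne m$ we have $|\mathbf x^l-\mathbf x^m|^2=|\mathbf y^l-\mathbf y^m|^2+2b$. Hence

$$K=wK_{\mathbf y}+(1-w)I,\qquad w=e^{-b/\sigma^2},$$

where $K_{\mathbf y}\succeq0$ is the RBF Gram matrix of the $\mathbf y^m$.

It follows that $\lambda_M\ge1-w$. Moreover, $D-K$ is a graph Laplacian with edge weights at most $w$, so its norm is at most $Mw$. Therefore

$$
\|\hat G\|_F\le\frac{M\|X\|_F}{\sigma^2(e^{b/\sigma^2}-1)}\le\frac Mb\|X\|_F.\qquad\square
$$

*Proof of Theorem 3.* The least singular value of an $M\times d$ standard Gaussian matrix is at least $\sqrt d-\sqrt M-t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Take $t=\sqrt d/4$. Since $\Sigma\succeq I$, Lemma 6 applies with $b=d/4$.

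The chi-squared Chernoff bound gives $\|X\|_F^2\le2\kappa Md$ with probability at least $1-e^{-Md/8}$. On both events,

$$
|\hat\theta|\le\frac{\|\hat G\|_F\|X\|_F}{Md}\le\frac{8\kappa M}d.\qquad\square
$$

## E. Nonlinear Velocities

Fix $\eta$ and an even $p\ge8$. All limits are as $d\to\infty$. In this appendix $C$ and $C_0$ are universal, and $C_p$ depends only on $p$.

Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function supported in $[\frac12,\frac32]$ and equal to one on $[\frac34,\frac54]$. Let $\Gamma\in(\mathbb R^d)^{\otimes p}$ have i.i.d. standard Gaussian entries. Writing $\bar{\mathbf x}=\mathbf x/|\mathbf x|$, define

$$
\Phi(\mathbf x)=\sqrt d\,\chi(|\mathbf x|/\sqrt d)\,\bar{\mathbf x}^{\otimes p},\qquad U(\mathbf x)=\langle\Gamma,\Phi(\mathbf x)\rangle.
$$

On the shell $S=\{\frac34<|\mathbf x|/\sqrt d<\frac54\}$, the field $U$ is constant along rays. Put $H=C_0p\sqrt{\log p}$, with $C_0\geq1$ large, and put $a=\eta/H$. Then $a^2\le\frac18$. The two hypotheses are

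$$
q(\mathbf x)\propto e^{-|\mathbf x|^2/2+aU(\mathbf x)},\qquad\mathbf v=\pm\nabla U(\mathbf x)/H.\tag{9}
$$

**Lemma 7.** *With probability $1-o(1)$, $\sup_{\mathbf x}\|\nabla^2U(\mathbf x)\|_{\rm op}\le H$. On this event both laws in (9) belong to $\mathcal N_\eta$.*

*Proof.* Let $F(\mathbf y)=U(\sqrt d\,\mathbf y)/\sqrt d$. We must show that $\|\nabla^2F\|_{\rm op}\le H\sqrt d$ everywhere.

Fix $\mathbf y$ with $\frac12\le|\mathbf y|\le\frac32$ and a unit vector $\mathbf u$. The curve $\mathbf n(t)=(\mathbf y+t\mathbf u)/|\mathbf y+t\mathbf u|$ satisfies $|\mathbf n'|,|\mathbf n''|\le C$ and $\mathbf n'\perp\mathbf n$ at $t=0$. The second derivative of $\mathbf n^{\otimes p}$ has $p$ terms containing $\mathbf n''$, and $\binom p2$ mutually orthogonal terms containing $\mathbf n'$ twice. Its norm is thus at most $Cp$, as is that of the first derivative. So $\partial_{\mathbf u}^2F(\mathbf y)$ is a centered Gaussian with standard deviation at most $Cp$.

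A union bound over a product of $\frac1{2p}$-nets shows that, with probability $1-o(1)$, the norm of $\Gamma$ as a multilinear form is at most $C\sqrt{pd\log p}$. By the chain rule, $\nabla^2F$ is then $Cp^4\sqrt d$-Lipschitz in operator norm.

Take a $p^{-4}$-net for $\mathbf y$ and a $\frac14$-net for $\mathbf u$. Together they have at most $e^{Cd\log p}$ points. With probability $1-o(1)$, the maximum of $|\partial_{\mathbf u}^2F(\mathbf y)|$ over them is at most $Cp\sqrt{d\log p}$. Passing to all $\mathbf u$ costs a factor of two, and passing to all $\mathbf y$ adds $C\sqrt d$. This proves the bound. Finally, $q$ is even because $p$ is even. □

Let $\mathbb P$ be the joint law of $\Gamma$ and $M$ samples from $q$. Let $q_0$ be the radial density proportional to $e^{-|\mathbf x|^2/2+a^2|\Phi(\mathbf x)|^2/2}$. Since $|\Phi|$ is maximal on $S$, the mass $q_0(S)$ is at least the standard Gaussian mass of $S$, which tends to one.

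Define the *planted law* $\mathbb P'$ by drawing $\mathbf x^{1:M}$ i.i.d. from $q_0$ and then drawing

$$\Gamma\sim N(\boldsymbol\mu,I),\qquad\boldsymbol\mu=a\sum_m\Phi(\mathbf x^m).$$

**Lemma 8.** *If $M\le d^{p/8}$, then $\mathrm{TV}(\mathbb P,\mathbb P')\to0$.*

*Proof.* Let $Z=\int e^{aU-a^2|\Phi|^2/2}\,dq_0$, so that $\mathbb EZ=1$. Comparing densities gives

$$
\frac{d\mathbb P'}{d\mathbb P}=Z^M\exp\Big(-a^2\sum_{l<m}\langle\Phi(\mathbf x^l),\Phi(\mathbf x^m)\rangle\Big).\tag{10}
$$

Let $\rho$ be the inner product of two independent uniform unit vectors in $\mathbb R^d$. By Lemma 3, its even moments are at most those of $N(0,1/d)$. Hence $\mathbb Ee^{d\rho^2/4}\le\sqrt2$, and Cauchy–Schwarz gives

$$
\zeta:=\mathbb E\big[d\rho^pe^{d\rho^2/8}\big]\le C_pd^{1-p/2}.
$$

In particular, $M^2\zeta\to0$. Now

$$\operatorname{Var}Z\le\mathbb Ee^{a^2d\rho^p}-1\le\zeta,$$

so $Z^M\to1$ in probability. For $l\ne m$, integrating over $\Gamma$ also gives

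$$
0\le\mathbb E_{\mathbb P}\big[\mathbf 1_{\{Z\ge1/2\}}\langle\Phi(\mathbf x^l),\Phi(\mathbf x^m)\rangle\big]\le4\zeta.
$$

The terms of the sum in (10) are nonnegative, so that sum tends to zero in probability. Thus (10) tends to one in $\mathbb P$-probability, and $\mathrm{TV}=\mathbb E_{\mathbb P}(1-d\mathbb P'/d\mathbb P)_+\to0$. □

**Lemma 9.** *If $M\le d^{p/8}$, the data laws for the two signs in (9), averaged over $\Gamma$, are at distance $o(1)$.*

*Proof.* By Lemma 8 we may work under $\mathbb P'$. With probability $1-o(1)$, all samples lie in $S$ and

$$|\bar{\mathbf x}^l\cdot\bar{\mathbf x}^m|\le r:=d^{-1/3}\qquad(l\ne m).$$

Condition on such samples.

The vector $\nabla U(\mathbf x^m)$ is a linear function of the projection of $\Gamma$ onto the range $V_m$ of the differential of $\Phi$ at $\mathbf x^m$. The unit vectors of $V_m$ are

$$
\mathbf h_m(\mathbf u)=p^{-1/2}\sum_{i=1}^p(\bar{\mathbf x}^m)^{\otimes(i-1)}\otimes\mathbf u\otimes(\bar{\mathbf x}^m)^{\otimes(p-i)},\qquad|\mathbf u|=1,\quad\mathbf u\perp\mathbf x^m.
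$$

They are orthogonal to $\Phi(\mathbf x^m)$. For $l\ne m$,

$$
|\langle\mathbf h_m(\mathbf u),\Phi(\mathbf x^l)\rangle|\le\sqrt{pd}\,r^{p-1},\qquad
|\langle\mathbf h_m(\mathbf u),\mathbf h_l(\mathbf u')\rangle|\le p\,r^{p-2}.
$$

Since $Mpr^{p-2}\to0$, for large $d$ we have $|\sum_m\mathbf w_m|^2\ge\frac12\sum_m|\mathbf w_m|^2$ whenever $\mathbf w_m\in V_m$. Let $V=\sum_mV_m$, and write $\Pi$ for orthogonal projection. Then

$$
|\Pi_V\boldsymbol\mu|^2\le2\sum_m|\Pi_{V_m}\boldsymbol\mu|^2\le2pdM^3r^{2p-2}\le2p\,d^{5/3-7p/24}\to0.
$$

Reversing the sign of the velocities amounts to replacing $\boldsymbol\mu$ by $-\boldsymbol\mu$. The two conditional laws are therefore at distance at most $|\Pi_V\boldsymbol\mu|$. □

*Proof of Theorem 4.* It remains to separate the values of $\theta$. For the plus sign in (9), equation (2) reads

$$
\theta=\frac{\mathbb E_q[\mathbf x\cdot\nabla U]-a\,\mathbb E_q|\nabla U|^2}{Hd}.
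$$

Consider $\mathbb P'$ with $M=1$. Given $\mathbf x\in S$, the vector $\nabla U(\mathbf x)$ is a centered Gaussian with covariance $(pd/|\mathbf x|^2)\,\Pi_{\mathbf x^\perp}$. So with probability $1-o(1)$ we have $\mathbf x\in S$ and $|\nabla U(\mathbf x)|^2\ge pd/2$. By Lemma 8 and Markov's inequality, with probability $1-o(1)$ over $\Gamma$, the density $q$ gives mass $1-o(1)$ to such points.

On the event of Lemma 7, $|\mathbf x\cdot\nabla U|\le3Hd$ everywhere, and $\mathbf x\cdot\nabla U=0$ on $S$. Hence there is an event of probability $1-o(1)$, depending only on $\Gamma$, on which both laws lie in $\mathcal N_\eta$ and

$$
\theta\le-\frac{ap}{3H}\ \text{ for the plus sign},\qquad\theta\ge\frac{ap}{3H}\ \text{ for the minus sign}.
$$

Conditioning on this event changes each data law by $o(1)$. By Lemma 9, every estimator gets the sign of $\theta$ wrong with average probability at least $\frac12-o(1)$. Its worst-case risk is therefore at least

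$$
\frac{ap}{6H}-o(1)=\frac{\eta}{6C_0^2\,p\log p}-o(1).\qquad\square
$$
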